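\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Cs}{C_{\mathrm{s}}}
\newcommand{\oC}{\overline{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Sharp Limits on the Partial Strong Converse for Memoryless Wiretap Channels with Infinite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the rate of a stationary memoryless wiretap channel can exceed its secrecy capacity $\Cs$ when the receiver may err with probability $\eps$ but the leakage must vanish. For finite alphabets there is no gain; this is the partial strong converse. We determine the largest possible gain for standard Borel alphabets, without cost constraints and without assuming degradedness. If the eavesdropper's channel has finite Shannon capacity, the $\eps$-secrecy capacity is at most $(1+\eps/\ln(1/\eps))\Cs$, and one channel with countable alphabets attains this bound for all $\eps$. Without the finiteness assumption, a second such channel attains $\Cs/(1-\eps)$ for all $\eps$, so the bound from Fano's inequality cannot be improved. In both examples the partial strong converse fails at every $\eps>0$, which cannot happen for a degraded channel with countable alphabets.
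\end{abstract}

\section{Introduction}
A sender who communicates over a wiretap channel~\cite{Wyner,CK} wants the legitimate receiver to decode a message and wants the eavesdropper to learn nothing about it. The largest rate at which both the error probability and the leakage can be made to vanish is the secrecy capacity $\Cs$. An occasional decoding failure is often far less harmful than a leak. It is therefore natural to keep the secrecy requirement, allow an error probability $\eps\in(0,1)$, and ask for the resulting capacity $C_\eps$. Fano's inequality gives
\begin{equation}\label{eq:fano}
\Cs\le C_\eps\le \frac{\Cs}{1-\eps}.
\end{equation}

Tan and Bloch~\cite{TB} proved that $C_\eps=\Cs$ for degraded discrete memoryless channels and for the Gaussian wiretap channel, and they named this property the \emph{partial strong converse}. They observed that degradedness seems essential to their proof, while the Gaussian case shows that finite alphabets are not. Degradedness has since been removed for finite alphabets. In this paper we determine how much of the theorem survives when both assumptions are dropped.

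\subsection{Related Work}
Hayashi, Tyagi and Watanabe~\cite{HTW} extended the result of \cite{TB} to all $\eps+\delta<1$, where $\delta$ is the leakage in variational distance. Their bound is tight for degraded channels. Non-degraded channels with finite alphabets were treated by Wei and Ulukus~\cite{WU}, Graves and Wong~\cite{GW}, and Tyagi and Watanabe~\cite{TW}. More recently, Cheng, Hirche and Tomamichel~\cite{CHT} found a strong converse exponent for finite-dimensional quantum wiretap channels. For non-degraded channels with unrestricted alphabets, we know of no earlier general improvement on \eqref{eq:fano}.

It is well known that infinite alphabets can break the strong converse even without an eavesdropper (see, e.g., \cite{PW}). For instance, the sender may be allowed to choose any $k$ and send a $k$-bit packet that arrives with probability $1/k$. Failures of this kind need a large error probability. As we recall in Proposition~\ref{prop:deg}, known tools give $C_\eps=\Cs$ for all $\eps$ below an absolute constant, for every degraded channel with countable alphabets. This is a ``pretty strong'' converse in the sense of Morgan and Winter~\cite{MW}. One might expect the same of all memoryless wiretap channels. Our examples show that it is false.

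\subsection{Summary of Our Approach}
When the Shannon capacities are finite, a single output rarely carries information of the order of the blocklength. We call such an output a \emph{spike}. The number of spikes in a block is of order one, and we show that the other outputs have an essentially deterministic effect on decoding.

The converse is a thought experiment. The block supplies the receiver with spikes for one unit of time, and we let further spikes keep arriving. At time $t\ge1$ the receiver is still undecided with probability at most about $\eps^t$. While it is undecided, its uncertainty per channel use falls at rate at most $\Cs$, plus a term due to the eavesdropper's spikes. We remove that term by first revealing many such spikes to both terminals, which does not harm secrecy. The receiver's initial uncertainty, which bounds the excess of the rate over $\Cs$, is thus at most
\[
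\Cs\int_1^\infty \eps^t\,dt=\Cs\,\frac{\eps}{\ln(1/\eps)} .
\]

Several ingredients are borrowed. Smoothing a decoder by resampling comes from the blowing-up method~\cite{AGK} and its semigroup version~\cite{LHV}. Our first example uses ramp secret sharing~\cite{BM}. The second imitates bold play in gambling~\cite{DS}. It does so without feedback, by using a randomly opened part of each input as an oblivious transfer, an idea familiar from cryptography~\cite{GIKOS}.

\subsection{Main Contributions}
We determine the supremum of $C_\eps/\Cs$ over stationary memoryless wiretap channels with $0<\Cs<\infty$ and no cost constraint. It equals $1+\eps/\ln(1/\eps)$ among channels whose eavesdropper has finite Shannon capacity (Theorems~\ref{thm:conv} and~\ref{thm:A}). It equals $1/(1-\eps)$ among all channels (Theorem~\ref{thm:B}). Each supremum is attained, for all $\eps$ at once, by a single channel with countable alphabets. The codes in the examples have strong secrecy, and the converses need only the weakest nontrivial secrecy criterion in~\cite{TB}.

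\subsection{Paper Organization}
Section~\ref{sec:defs} gives the model. Section~\ref{sec:main} states the results and describes the two extremal channels. Section~\ref{sec:concl} lists open questions, and Section~\ref{sec:proofs} contains the proofs.

\section{System Model and Definitions}\label{sec:defs}
\subsection{Basic Notations}
We write $[n]=\{1,\dots,n\}$, $t^+=\max\{t,0\}$ and $X_B=(X_j)_{j\in B}$. Logarithms are natural, except that the two examples are measured in bits. The function $\eps/\ln(1/\eps)$ equals $0$ at $\eps=0$. We identify the field $\F_{2^k}$ with $\{0,1\}^k$, and we add binary strings bitwise. A \emph{random function} between two finite sets is drawn uniformly from all such functions.

\subsection{System Model}
A wiretap channel is a Markov kernel $W$ from $\calX$ to $\calY\times\calZ$, where the alphabets are standard Borel spaces. It is used $n$ times independently, with no cost constraint. Its marginals are $W_\calY$ and $W_\calZ$, and their Shannon capacities are $C(W_\calY)$ and $C(W_\calZ)$. It is \emph{degraded} if $X-Y-Z$ is a Markov chain for every input. We put
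\begin{equation}\label{eq:cs}
\Cs=\sup\,\big[I(U;Y)-I(U;Z)\big],
\end{equation}
where the supremum is over chains $U-X-(Y,Z)$ in which $U$ takes finitely many values. This is the secrecy capacity~\cite{CK,Hayashi,BL}.

A code of length $n$ has a message $M$ uniform on $[M_n]$, a stochastic encoder that produces $X^n$, and a decoder $\varphi:\calY^n\to[M_n]$. Its error probability is $\eps_n=\Pr(\varphi(Y^n)\ne M)$.

\begin{definition}
Let $\eps\in[0,1)$. The \emph{$\eps$-secrecy capacity} $C_\eps$ is the supremum of $\liminf \frac1n\log M_n$ over sequences of codes with $\limsup\eps_n\le\eps$ and $I(M;Z^n)\to0$. The \emph{optimistic $\eps$-secrecy capacity} $\oC_\eps$ is defined in the same way with two relaxations. The length $n$ need only range over an infinite set, and the secrecy condition is
\begin{equation}\label{eq:S6}
\Pr\Big(\log\frac{P_{M|Z^n}(M|Z^n)}{P_M(M)}>\eta n\Big)\to0\quad\text{for every }\eta>0 .
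\end{equation}
\end{definition}

Condition \eqref{eq:S6} is the metric $\mathbb S_6$ of \cite{BL,TB}, imposed for all $\eta$. Each of the metrics $\mathbb S_1,\dots,\mathbb S_4$ of those papers lies between strong secrecy and \eqref{eq:S6}. (The metric $\mathbb S_5$ is always satisfied, as noted in \cite{GW}.) In particular $C_\eps\le\oC_\eps$. We prove upper bounds on $\oC_\eps$ and lower bounds on $C_\eps$, so the results hold under all these metrics.

\section{Main Results}\label{sec:main}
\subsection{Eavesdroppers with Finite Shannon Capacity}

\begin{theorem}[Converse]\label{thm:conv}
Let $W$ be a wiretap channel with $C(W_\calZ)<\infty$. For every $\eps\in[0,1)$,
\begin{equation}\label{eq:main}
\oC_\eps\le\Big(1+\frac{\eps}{\ln(1/\eps)}\Big)\Cs .
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:pfconv}. If $0<\Cs<\infty$, the bound is strictly smaller than \eqref{eq:fano} for every $\eps\in(0,1)$, because $\ln(1/\eps)>1-\eps$. Unlike \eqref{eq:fano}, it has slope zero at $\eps=0$. The following channel shows that it is optimal.

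\begin{definition}[Channel $\mathsf A$]
An input is a tuple $(k,d,s,g)$ with integers $1\le d\le k$, a symbol $s\in\F_{2^k}$, and a vector $g=(g_1,\dots,g_d)\in\F_{2^k}^d$. Let $\alpha=1/(k+2)$. One of three things happens.
\begin{itemize}
\item With probability $\alpha$ the use is \emph{ordinary}. The channel draws a random function $h:\F_{2^k}^d\to\F_{2^k}$ and a uniform index $t\in[d]$. The receiver gets $(h,s+h(g))$ and the eavesdropper gets $(t,g_t)$.
\item With probability $\alpha/d$ the use is a \emph{flash}. The receiver gets $g$.
\item Otherwise both outputs are an erasure symbol.
\end{itemize}
In the first two cases both outputs also contain $(k,d)$ and the type of the use.
\end{definition}

\begin{theorem}[Tightness]\label{thm:A}
Channel $\mathsf A$ has countable alphabets, finite Shannon capacities $C(W_\calY)$ and $C(W_\calZ)$, and $\Cs=1$ bit. For every $\eps\in[0,1)$,
\[
C_\eps=\oC_\eps=1+\frac{\eps}{\ln(1/\eps)}\quad\text{bits}.
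\]
\end{theorem}

The proof is in Section~\ref{sec:pfA}. In a single use, $g$ brings no gain, since ordinary uses leak its coordinates as fast as flashes deliver them. Suppose, however, that the same $g$ is sent throughout a block. One flash gives the receiver all of it, while the eavesdropper must collect coordinates at random and sees many of them more than once. When the probability of no flash is $\eps$, she misses a fraction $\eps$ of the coordinates.

\subsection{Arbitrary Eavesdroppers}
The assumption $C(W_\calZ)<\infty$ cannot be removed from Theorem~\ref{thm:conv}.

\begin{definition}[Channel $\mathsf B$]
An input consists of positive integers $(k,d,L)$ and five binary strings: a symbol $s$ of $k$ bits, a payload $v$ of $dk$ bits, a key $w$ of $L+3k+2dk$ bits, a pad $r$ of $L$ bits, and a string $D$ of any finite length. Let $\alpha=1/(k+6)$, and let $w'$ be the first $dk$ bits of $w$. One of three things happens.
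\begin{itemize}
\item With probability $\alpha$ the use is \emph{ordinary}. The channel draws a random function $h$ from keys to $\{0,1\}^k$. Both terminals get $(r,h)$. In addition, the receiver gets $s+h(w)$ and the eavesdropper gets $h(w)$.
\item With probability $\alpha/d$ the use is a \emph{flash}. The channel draws a random function $f$ from keys to $\{0,1\}^{L+k+dk}$. Both terminals get $(D,f,f(w))$. In addition, the receiver gets $v$ and the eavesdropper gets $v+w'$.
\item Otherwise the use is \emph{idle}, and both terminals get $r$.
\end{itemize}
Both outputs always contain $(k,d,L)$ and the type of the use.
\end{definition}

\begin{theorem}[Optimality of the Weak Converse]\label{thm:B}
Every wiretap channel satisfies $\oC_\eps\le\Cs/(1-\eps)$. Channel $\mathsf B$ has countable alphabets and $\Cs=1$ bit, and for every $\eps\in[0,1)$,
\[
C_\eps=\oC_\eps=\frac1{1-\eps}\quad\text{bits}.
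\]
\end{theorem}

The proof is in Section~\ref{sec:pfB}. The channel offers two exclusive ways to earn one secret bit per use. If the key is known, the symbols $s$ form a steady secret stream, but the payload is exposed. If the key has high entropy, the payload is a secret gamble, but the stream is jammed. Our code gambles until the first flash, whose string $D$ discloses all later keys and turns on the stream. The sender never learns when this happens. Later payloads stay secret because they are masked by a pad that the earlier flash withheld.

\subsection{Comparison with Degraded and Finite Channels}
The next statement is included for comparison. It is a routine combination of the argument of~\cite{HTW} with an inequality of Feige~\cite{Feige}.

\begin{proposition}\label{prop:deg}
If $W$ is degraded and has countable alphabets, then $\oC_\eps\le\Cs$ for all $\eps<1/13$.
\end{proposition}

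The proof is in Section~\ref{sec:pfdeg}. The recent sharp form of Feige's inequality~\cite{Fu} replaces $1/13$ by $1/e$ in the same proof. Thus the failure at arbitrarily small $\eps$ in Theorems~\ref{thm:A} and~\ref{thm:B} is due to the absence of degradedness.

The examples also limit what can be proved for finite channels. Each of our codes for channel $\mathsf B$ uses finitely many input letters, and each letter has finitely many possible outputs. It is therefore a code for a finite wiretap channel with secrecy capacity at most one bit. Consequently, any converse of the form $\log M_n\le n\,c(\eps)\Cs+o(n)$, with a remainder that is uniform over finite channels, must have $c(\eps)\ge1/(1-\eps)$.

\section{Conclusion and Future Work}\label{sec:concl}
We have found the exact worst-case dependence of the secrecy capacity on the error probability for memoryless wiretap channels, with and without a finite-capacity assumption on the eavesdropper. We close with three questions.

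First, we required the leakage to vanish. The analogue of \eqref{eq:main} for a fixed variational distance $\delta>0$ is not determined here. Second, we did not consider cost constraints, under which the information in a single output need not be uniformly bounded in mean. Third, our examples are strongly non-degraded. It would be interesting to know the worst case when the main channel is less noisy than the eavesdropper's.

\section{Proofs}\label{sec:proofs}
\subsection{Preliminaries}\label{sec:prelim}
In this subsection $M$ is any random variable with at most $N$ values. For an observation $\Sigma$, we write
\[
\imath(\Sigma)=-\log P_{M|\Sigma}(M|\Sigma)\ge0,\qquad\text{so that}\quad \E\,\imath(\Sigma)=H(M|\Sigma).
\]

\begin{lemma}\label{lem:hybrid}
If $(M,\Sigma)-X^n-(Y^n,Z^n)$ is a Markov chain and $B\subset[n]$, then $H(M|\Sigma,Z_B)-H(M|\Sigma,Y_B)\le|B|\Cs$.
\end{lemma}
\begin{proof}
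Replace $Z_j$ by $Y_j$ for one $j\in B$ at a time. Each step lowers the conditional entropy by $I(M;Y_j|T)-I(M;Z_j|T)$, where $T$ consists of $\Sigma$ and the other current outputs. Given $T$, we have $M-X_j-(Y_j,Z_j)$ with channel $W$. So each step is at most $\Cs$.
\end{proof}

\begin{lemma}\label{lem:basic}
Let $\Sigma$, $A$ and $A'$ be arbitrary observations.
\begin{enumerate}
\item[(a)] $\E[\imath(\Sigma,A)-\imath(\Sigma)]^+\le1$. If $A$ is discrete, then $\E|\imath(\Sigma,A)-\imath(\Sigma)|\le H(A)+2$.
\item[(b)] If the law of $A$ given $(M,X^n,\Sigma)$ has density $e^\lambda$ with respect to a probability kernel that depends only on $\Sigma$, then $\E[\imath(\Sigma)-\imath(\Sigma,A)-\lambda]^+\le2$.
\item[(c)] If $T(\cdot|\Sigma)$ is a distribution on messages, then $\Pr(\imath(\Sigma)>t-\log T(M|\Sigma))\le e^{-t}$.
\item[(d)] If $\Pr(A\ne A')\le\delta\le\frac12$, then $|H(M|A)-H(M|A')|\le\delta\log N+h_{\mathrm b}(\delta)$, where $h_{\mathrm b}$ is the binary entropy.
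\end{enumerate}
\end{lemma}
\begin{proof}
We have $\E[T(M|\Sigma)/P_{M|\Sigma}(M|\Sigma)]\le1$, which gives (c) by Markov's inequality. The same bound, applied to the observation $(\Sigma,A)$ with $T=P_{M|\Sigma}$, gives the first part of (a), since $t^+\le e^t$. The second part follows from $I(M;A|\Sigma)\le H(A)$.

For (b), let $p(\cdot|M,\Sigma)$ and $p(\cdot|\Sigma)$ be the conditional densities of $A$ with respect to the kernel. Then
\[
\imath(\Sigma)-\imath(\Sigma,A)-\lambda=\log\frac{p(A|M,\Sigma)}{e^\lambda}+\log\frac1{p(A|\Sigma)},
\]
and the exponential of each term has mean at most one. For (d), condition on the indicator of $\{A=A'\}$.
\end{proof}

\begin{lemma}\label{lem:hash}
Let $A$ have probability mass function $P$, let $q$ be a positive integer, and put $\mu=\E\min\{\log q,-\log P(A)\}$.
\begin{enumerate}
\item[(a)] Every function $f$ into a set of size $q$ satisfies $H(f(A))\le\mu+\log2$.
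\item[(b)] Let $h$ be a randomly chosen function, independent of $A$, such that $\Pr(h(a)=h(a'))\le1/q$ for all $a\ne a'$. Then $H(h(A)|h)\ge\mu-\log2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), bound the entropy by the cross-entropy with the equal mixture of the law of $f(A)$ and the uniform law. For (b), the expected $P$-mass of $h^{-1}(h(a))$ is at most $P(a)+1/q$. Jensen's inequality gives $H(h(A)|h)\ge-\E\log(P(A)+1/q)\ge\mu-\log2$.
\end{proof}

All our converses begin with the same reduction. Let $0<R<\oC_\eps$ and $N=\lceil e^{nR}\rceil$. Take a sequence of codes as in the definition of $\oC_\eps$ with $M_n\ge N$, and reduce the message and the decoder's output modulo $N$. The error probability does not increase. The new message, again called $M$, has the following property:
\begin{equation}\label{eq:list}
\Pr\big(M\in\mathcal L_n(Z^n)\big)\to0\quad\text{for every }\xi>0\text{ and all lists with }|\mathcal L_n(z^n)|\le e^{n(R-\xi)} .
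\end{equation}
Indeed, such a list corresponds to at most $2M_ne^{-\xi n}$ original messages. Its probability is therefore at most the probability in \eqref{eq:S6} with $\eta=\xi/2$, plus $2e^{-\xi n/2}$. Applying \eqref{eq:list} to the messages of posterior probability at least $e^{-n(R-\xi)}$ gives
\begin{equation}\label{eq:equiv}
H(M|Z^n)\ge nR-o(n).
\end{equation}
From now on the converses use \eqref{eq:list} and do not require $M$ to be uniform.

\subsection{Proof of Theorem~\ref{thm:conv}}\label{sec:pfconv}
We may assume $\Cs<\infty$. Then $C(W_\calY)\le\Cs+C(W_\calZ)<\infty$. By Kemperman's theorem~\cite{Kemperman}, a channel $V$ of finite capacity has an output law $Q$ with $D(V(\cdot|x)\|Q)\le C(V)$ for every $x$. Let $Q_\calY$ and $Q_\calZ$ be these laws for the two marginals, and put
\[
\ell_\calY(x,y)=\log\frac{dW_\calY(\cdot|x)}{dQ_\calY}(y),\qquad \ell_\calZ(x,z)=\log\frac{dW_\calZ(\cdot|x)}{dQ_\calZ}(z).
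\]
The negative part of a log-likelihood ratio has mean at most one. So there is a constant $\kappa\ge1$ with
\begin{equation}\label{eq:kappa}
\E[\ell_\calY^+\,|\,X=x]\le\kappa,\qquad \E[\ell_\calZ^+\,|\,X=x]\le\kappa\qquad\text{for all }x.
\end{equation}

Take $R$ and codes as in Section~\ref{sec:prelim}, and fix $\eps<\eps_1<\eps_2<1$. By Markov's inequality, the pairs $(M,X^n)$ whose conditional error probability is at most $\eps_1$ have probability bounded away from zero. Conditioning on them preserves both the channel law and \eqref{eq:list}. We may therefore assume that
\begin{equation}\label{eq:good}
\Pr(\varphi(Y^n)\ne M\,|\,M,X^n)\le\eps_1\quad\text{almost surely}.
\end{equation}

Fix an integer $k\ge2$ so large that $\eps_1/(1-1/k)<\eps_2$, and set
\[
\theta=k^{-1},\qquad\eta=k^{-4},\qquad\gamma=\eta^2,\qquad\tau=\eta^3,\qquad a=1/\tau .
\]
Below, $n\to\infty$ with all other parameters fixed. The constants in $O(\cdot)$ may depend on those parameters.

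An output $y$ for the input $x$ is a \emph{spike} if $\ell_\calY(x,y)>\eta n$. An output $z$ is a spike if $\ell_\calZ(x,z)>\tau n$. Given $X^n$, let $p_j$ and $q_j$ be the probabilities that $Y_j$ and $Z_j$ are spikes. By \eqref{eq:kappa},
\begin{equation}\label{eq:pq}
p_j\le\frac{\kappa}{\eta n},\qquad q_j\le\frac{\kappa}{\tau n},
\end{equation}
and we take $n$ large enough that both are at most $1/2$.

A \emph{$\calY$-probe} selects each $j\in[n]$ independently with probability $\tau$. It reports the selected set and, for each selected $j$, a fresh output of $W_\calY(\cdot|X_j)$. Its \emph{pattern} $\Pi$ is the set of selected indices whose output is a spike. Its \emph{record} consists of $\Pi$ and the outputs at $\Pi$. A $\calZ$-probe is defined in the same way. By \eqref{eq:pq}, every pattern satisfies $\E|\Pi|=O(1)$ and $H(\Pi)=O(\log n)$.

Let $J_1,J_2,\dots$ be records of $\calY$-probes, and let $K_1,K_2,\dots$ be records of $\calZ$-probes. Let $Y^\circ$ be a fresh output of $W_\calY^n$ conditioned on having no spike. Given $X^n$, all the probes and $Y^\circ$ are independent of each other and of $(M,Y^n,Z^n)$. Define
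\[
\Sigma_{b,u}=(Y^\circ,J_1,\dots,J_b,K_1,\dots,K_u).
\]

To \emph{overwrite} a sequence by a list of records means to replace its $j$th entry by the output in the first record whose pattern contains $j$, if there is one. Suppose that $\tilde Y$ is $Y^\circ$ overwritten by $a$ of the records $J_i$. Given $X^n$, its entries are independent. The $j$th entry is a spike with probability $1-(1-\tau p_j)^a\in[p_j-p_j^2/2,\,p_j]$. Conditioned on being a spike, or on not being one, it has the same law as $Y_j$ under the same conditioning. Hence, uniformly in $x^n$, the variational distance satisfies
\begin{equation}\label{eq:tv}
\mathbb V\big(P_{\tilde Y|X^n=x^n},\,W_\calY^n(\cdot|x^n)\big)\le\tfrac12\textstyle\sum_jp_j^2=O(1/n).
\end{equation}
Thus $a$ records play the role of one unit of time.

\subsubsection{The initial uncertainty is at least $n(R-\Cs)$}

\begin{lemma}\label{lem:start}
For every fixed $u\ge0$, we have $H(M|\Sigma_{a,u})\ge n(R-\Cs)-o(n)$.
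\end{lemma}
\begin{proof}
We first show that overwriting loses little information. Let $(V,\mathcal R,\Sigma)$ be either $(Z^n,K_1^u,\text{a constant})$ or $(Y^\circ,J_1^a,K_1^u)$. Let $\tilde V$ be $V$ overwritten by the records $\mathcal R$. We claim that
\begin{equation}\label{eq:overwrite}
H(M|\Sigma,V,\mathcal R)\ge H(M|\Sigma,\tilde V)-O(\log n).
\end{equation}
Let $\bar\Pi$ be the tuple of patterns of $\mathcal R$, and let $\Xi$ consist of the entries of $V$ that were replaced. Two patterns intersect with probability $O(1/n)$. When none do, $(V,\mathcal R)$ is a function of $(\tilde V,\bar\Pi,\Xi)$. Since $\log N=O(n)$, it follows that
\[
H(M|\Sigma,V,\mathcal R)\ge H(M|\Sigma,\tilde V,\bar\Pi,\Xi)-O(1).
\]
Removing $\bar\Pi$ from the conditioning costs at most $H(\bar\Pi)=O(\log n)$. Given $(M,X^n,\Sigma,\tilde V,\bar\Pi)$, the entries of $\Xi$ are independent and have their original laws. Each of these laws has divergence at most $2\kappa+\log2$ from $Q_\calZ$ or $Q_\calY$, respectively. Therefore $I(M;\Xi|\Sigma,\tilde V,\bar\Pi)\le(2\kappa+\log2)\,\E[\text{number of replaced entries}]=O(1)$. This proves \eqref{eq:overwrite}.

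Now let $\tilde Z$ be $Z^n$ overwritten by $K_1^u$. Given $X^n$, its entries are independent. The $j$th entry has density $1-\rho_j+(\rho_j/q_j)\one\{\text{spike}\}$ with respect to $W_\calZ(\cdot|X_j)$, where $\rho_j=1-(1-\tau q_j)^u\le u\tau q_j$. (The density is $1$ if $q_j=0$.) Its second moment is at most $1+u^2\tau^2q_j$. So the likelihood ratio of $(M,X^n,\tilde Z)$ to $(M,X^n,Z^n)$ has second moment at most $\exp(u^2\tau\kappa)$. By the Cauchy--Schwarz inequality, \eqref{eq:list}, and hence \eqref{eq:equiv}, holds with $\tilde Z$ in place of $Z^n$.

Then \eqref{eq:overwrite} gives $H(M|Z^n,K_1^u)\ge nR-o(n)$, and Lemma~\ref{lem:hybrid} gives $H(M|Y^n,K_1^u)\ge n(R-\Cs)-o(n)$. By \eqref{eq:tv} and Lemma~\ref{lem:basic}(d), we may replace $Y^n$ by $Y^\circ$ overwritten by $J_1^a$. A second use of \eqref{eq:overwrite} completes the proof.
\end{proof}

\subsubsection{The probability of remaining undecided decays exponentially}

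\begin{lemma}\label{lem:decay}
For all fixed $b\ge a$ and $u\ge0$,
\[
\Pr\big(\imath(\Sigma_{b,u})>\theta n\big)\le\eps_2^{\,b/a}+\frac{126\kappa}{k}+o(1).
\]
\end{lemma}
\begin{proof}
Place $J_1,\dots,J_b$ on a cycle, and consider the $b$ windows of $a$ consecutive records. Let $\tilde Y^{(w)}$ be $Y^\circ$ overwritten by window $w$. Condition on $(M,X^n)=(m,x^n)$. Call $w$ \emph{good} if, given the records in $w$, the event $\varphi(\tilde Y^{(w)})=m$ has probability at least $\theta$. By \eqref{eq:good}, \eqref{eq:tv} and Markov's inequality, $w$ fails to be good with probability at most $(\eps_1+O(1/n))/(1-\theta)\le\eps_2$.

We use Finner's inequality~\cite{Finner}. It states that if events $E_w$ are functions of independent random variables, and each variable is involved in at most $a$ of them, then $\Pr(\bigcap_wE_w)\le\prod_w\Pr(E_w)^{1/a}$. Each record lies in exactly $a$ windows, so
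\begin{equation}\label{eq:finner}
\Pr(\text{no window is good})\le\eps_2^{\,b/a}.
\end{equation}

Next we define a randomized decoder. With probability $1/2$ it outputs a uniform element of the $N$ messages. Otherwise it replaces each entry of $y^n$, independently with probability $1/n$, by a sample from $Q_\calY$, and then applies $\varphi$. Let $S(\cdot|y^n)$ be its output law. Then $S(\varphi(y^n)|y^n)\ge\frac12(1-1/n)^n\ge\frac18$.

Fix records for which some window is good, and let $w$ be the first good window. Put $g=-\log S(m|\tilde Y^{(w)})$. This is a bounded function of the independent entries $Y^\circ_j$ that were not overwritten, and $\Pr(g\le\log8)\ge\theta$. We bound its variance.

For such an index $j$, let $\bar S_j$ be the average of $S(m|\tilde Y^{(w)})$ when the $j$th entry is drawn from $Q_\calY$, and put $\sigma_j=S(m|\tilde Y^{(w)})/\bar S_j$. The resampling gives $\sigma_j\ge1/n$. As a function of the $j$th entry, $\sigma_j$ has $Q_\calY$-mean one. Write $\ell_j=\ell_\calY(x_j,Y_j^\circ)$. The density of $Y_j^\circ$ with respect to $Q_\calY$ is at most $2e^{\ell_\calY}$, so $\E[\sigma_je^{-\ell_j}]\le2$. Since $(t^+)^2\le2e^t$, we get $\E[((\log\sigma_j-\ell_j)^+)^2]\le4$. Also $\E[(\ell_j^+)^2]\le2\kappa\eta n$, because $Y^\circ_j$ is not a spike. Finally,
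\[
|\log\sigma_j|\le\log n+\ell_j^++(\log\sigma_j-\ell_j)^+ .
\]
As $\bar S_j$ does not depend on $Y_j^\circ$, the Efron--Stein inequality~\cite[Thm.~3.1]{BLM} gives, for large $n$,
\[
\Var g\le\sum_j\E[(\log\sigma_j)^2]\le3n(\log^2n+2\kappa\eta n+4)\le7\kappa\eta n^2 .
\]
Let $g'$ be an independent copy of $g$. For large $n$,
\[
\theta\Pr(g>\theta n/2)\le\Pr(g-g'>\theta n/3)\le\frac{2\Var g}{(\theta n/3)^2}\le\frac{126\kappa\eta}{\theta^2}.
\]
Hence $\Pr(g>\theta n/2)\le126\kappa/k$.

All these bounds are uniform in $(m,x^n)$ and in the records. The distribution $T=\frac1b\sum_wS(\cdot|\tilde Y^{(w)})$ is a function of $\Sigma_{b,u}$. Together with \eqref{eq:finner}, the last bound shows that $-\log T(M)\le\theta n/2+\log b$ except with probability $\eps_2^{\,b/a}+126\kappa/k$. The claim follows from Lemma~\ref{lem:basic}(c).
\end{proof}

\subsubsection{The secrecy capacity limits the gain from one record}
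Define the potential $\Psi(\Sigma)=\E[\imath(\Sigma)-\theta n]^+$.

\begin{lemma}\label{lem:step}
Let $\Sigma=\Sigma_{b,u}$, $J=J_{b+1}$ and $K=K_{u+1}$. Then
\[
\Psi(\Sigma)-\Psi(\Sigma,J)\le I(M;K|\Sigma)+\tau n\big[\Cs\Pr(\imath(\Sigma)>\theta n)+2\kappa^2\eta\big]+O(\log n).
\]
\end{lemma}
\begin{proof}
Let $G$ and $F$ be the probes whose records are $J$ and $K$, and let $\Pi$ and $\Pi'$ be their patterns. Write
\[
E=\{\imath(\Sigma)>\theta n\},\qquad\Delta_A=\imath(\Sigma)-\imath(\Sigma,A).
\]
We first prove that
\begin{equation}\label{eq:ramp}
\E\big[\one_E(\Delta_G-\gamma n)^+\big]\le\E\big[\one_E(\Delta_F-\gamma n)^+\big]+\tau n\Cs\Pr(E)+O(\log n).
\end{equation}
The idea is to apply \eqref{eq:cs} to a hash of $M$ that is slightly shorter than the remaining uncertainty.

Put $t=(\imath(\Sigma)-\gamma n)\one_E$ and $T=\lceil t\rceil$. Since $\gamma<\theta$, we have $T\ge0$, with $T>0$ exactly on $E$. Since $\E T=O(n)$, we have $H(T)=O(\log n)$. Given $T$, draw an independent random function $h$ from the messages to $[\lceil e^T\rceil]$, and put $U=h(M)$. For $A\in\{G,F\}$, Lemma~\ref{lem:hash} applied conditionally on $(\Sigma,T,A)$ gives
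\[
H(U|\Sigma,T,h,A)=\E\min\{T,\imath(\Sigma,T,A)\}+O(1).
\]
By Lemma~\ref{lem:basic}(a), the right side equals $\E\min\{t,\imath(\Sigma,A)\}+O(\log n)$. Moreover,
\[
\min\{t,\imath(\Sigma,A)\}=t-\one_E(\Delta_A-\gamma n)^+ .
\]
The selected sets of the two probes have the same law and mean size $\tau n$, and they are independent of $(M,X^n,\Sigma,T,h)$. Apply Lemma~\ref{lem:hybrid} to $U$, conditionally on $(\Sigma,T,h)$ and the selected set. Since $U$ is constant when $T=0$, we obtain
\[
H(U|\Sigma,T,h,F)-H(U|\Sigma,T,h,G)\le\tau n\Cs\Pr(E).
\]
These three displays prove \eqref{eq:ramp}.

Consider the left side of \eqref{eq:ramp}. The pairs $(G,\Pi)$ and $(G,J)$ determine each other. Two uses of Lemma~\ref{lem:basic}(a) give
\[
\E[\Delta_J-\Delta_G]^+\le\E|\imath(\Sigma,G)-\imath(\Sigma,G,\Pi)|+\E[\imath(\Sigma,J,G)-\imath(\Sigma,J)]^+=O(\log n).
\]
On $\{\Pi=\emptyset\}$ we have $\Delta_J=\Delta_\Pi$. Thus
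\[
\Delta_J^+\le(\Delta_J-\gamma n)^++\gamma n\one\{\Pi\ne\emptyset\}+|\Delta_\Pi| .
\]
Here $\Pr(\Pi\ne\emptyset)\le\tau\kappa/\eta$ by \eqref{eq:pq}, and $\E|\Delta_\Pi|=O(\log n)$. Since $\gamma=\eta^2$, it follows that
\begin{equation}\label{eq:left}
\Psi(\Sigma)-\Psi(\Sigma,J)\le\E[\one_E\Delta_J^+]\le\E\big[\one_E(\Delta_G-\gamma n)^+\big]+\tau n\kappa\eta+O(\log n).
\end{equation}

For the right side of \eqref{eq:ramp}, write
\begin{equation}\label{eq:split}
\Delta_F=\Delta_K+\big[\imath(\Sigma,K)-\imath(\Sigma,K,F)\big]+\big[\imath(\Sigma,F,K)-\imath(\Sigma,F)\big].
\end{equation}
By Lemma~\ref{lem:basic}(a), $\E\Delta_K^+\le I(M;K|\Sigma)+1$, and the positive part of the last bracket has mean at most one.

We bound the middle bracket by Lemma~\ref{lem:basic}(b). The reference kernel copies $K$ on $\Pi'$. It selects every other index with probability $\tau$ and gives it an output drawn from $Q_\calZ$. Given $(M,X^n,\Sigma,K)$, the log-density of $F$ with respect to this kernel satisfies
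\[
\lambda\le\Lambda+\sum_j\log\frac1{1-\tau q_j}\le\Lambda+2\kappa,
\]
where $\Lambda$ is the sum of $\ell_\calZ^+$ over the selected outputs that are not spikes. Given $X^n$, the variable $\Lambda$ is a sum of $n$ independent terms, each in $[0,\tau n]$ and of mean at most $\tau\kappa$. Hence $\E\Lambda^2\le2\kappa^2\tau^2n^2$, and
\[
\E(\Lambda-\gamma n)^+\le\frac{\E\Lambda^2}{4\gamma n}\le\frac{\tau n\kappa^2\eta}{2}.
\]
So \eqref{eq:split} gives
\begin{equation}\label{eq:right}
\E(\Delta_F-\gamma n)^+\le I(M;K|\Sigma)+\tfrac12\tau n\kappa^2\eta+O(1).
\end{equation}
Combining \eqref{eq:ramp}, \eqref{eq:left} and \eqref{eq:right} proves the lemma.
\end{proof}

\subsubsection{Completing the proof}
Fix integers $s\ge2$ and $u_0\ge1$. Sum Lemma~\ref{lem:step} over $a\le b<sa$, and average over $0\le u<u_0$. The left sides telescope in $b$. The mutual informations telescope in $u$, since
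\[
\sum_{u<u_0}I(M;K_{u+1}|\Sigma_{b,u})\le H(M)\le nR+1 .
\]
By Lemma~\ref{lem:start}, $\Psi(\Sigma_{a,u})\ge n(R-\Cs-\theta)-o(n)$. For any $\Sigma$ we have $\E[\imath(\Sigma)-\log N]^+\le\E e^{\imath(\Sigma)}/N\le1$. So Lemma~\ref{lem:decay} gives
\[
\Psi(\Sigma_{sa,u})\le nR\big(\eps_2^s+126\kappa/k\big)+o(n).
\]
Use Lemma~\ref{lem:decay} also for the probabilities in Lemma~\ref{lem:step}, divide by $n$, and let $n\to\infty$. This yields
\[
R-\Cs-\theta\le R\Big(\eps_2^s+\frac{126\kappa}k\Big)+\frac{saR}{u_0}+\frac{\Cs}a\sum_{b\ge a}\eps_2^{\,b/a}+s\Big(\frac{126\kappa\Cs}k+2\kappa^2\eta\Big).
\]
Let $u_0\to\infty$, then $k\to\infty$, and then $s\to\infty$. We obtain
\[
R-\Cs\le\Cs\int_1^\infty\eps_2^t\,dt=\Cs\frac{\eps_2}{\ln(1/\eps_2)}.
\]
Letting $\eps_2\downarrow\eps$ and $R\uparrow\oC_\eps$ proves \eqref{eq:main}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:A}}\label{sec:pfA}
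Logarithms in this subsection and the next are to base two.

\subsubsection{Shannon capacities}
Call $(k,d,\text{type})$ the \emph{label} of a use that is not erased. For either marginal, consider the output law that gives mass $1/2$ to the erasure and mass $c/k^3$ to each label, and that is uniform given the label. Here $c>0$ is a normalizing constant, which exists because there are $2k$ labels for each $k$. The divergence of any row of the channel from this law is at most
\[
1+2\alpha\log(k^3/c)+\alpha k+(\alpha/d)\,dk .
\]
This is bounded in $k$, so both capacities are finite.

\subsubsection{The bound $\Cs\le1$}
Both terminals see the label or the erasure, so we may condition on it in $I(U;Y)-I(U;Z)$. An erasure contributes zero. Given a label, $(U,X)$ has its law conditioned on $(k,d)$. Therefore $I(U;Y)-I(U;Z)$ is an average over $(k,d)$ of terms
\[
\alpha\big[\Phi(P_{SG})-\E\,\Phi(P_{SG|U})\big],
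\]
where $(S,G)$ are the components $(s,g)$ of the input and
\[
\Phi(P_{SG})=H(S+h(G)\,|\,h)+\frac1dH(G)-\frac1d\sum_{t=1}^dH(G_t).
\]
Subadditivity of entropy gives $\Phi\le k$. The map $(s,g)\mapsto s+h(g)$ has collision probability at most $2^{-k}$, and each $G_t$ is a function of $(S,G)$ with at most $2^k$ values. By Lemma~\ref{lem:hash}, $H(S+h(G)|h)\ge H(G_t)-2$ for every $t$. So $\Phi\ge-2$ for every law. Each term is thus at most $\alpha(k+2)=1$.

\subsubsection{The code}
Fix $\eps\in(0,1)$ and $\xi\in(0,\eps)$, and put $\lambda=\ln(1/\eps)$. For large $n$, let
\[
k=\lceil n^{2/3}\rceil,\qquad d=\lfloor\alpha n/\lambda\rfloor,\qquad d'=\lfloor(\eps-\xi)d\rfloor .
\]
Then $d$ is of order $n^{1/3}$, so $1\le d\le k$.

The message has two parts. The first consists of $\lfloor(1-\xi)\alpha n\rfloor$ symbols of $\F_{2^k}$, and it is encoded as a Reed--Solomon codeword $(s_1,\dots,s_n)$. The second consists of $d'$ symbols. These are the top $d'$ coefficients of a polynomial of degree less than $d$, whose other $d-d'$ coefficients are chosen uniformly at random. Let $g$ list the values of this polynomial at $d$ distinct points. Then $g$ determines the second part, while any $d-d'$ of its coordinates are uniform and independent of the message. The $j$th input is $(k,d,s_j,g)$. The rate tends to $1-\xi+(\eps-\xi)/\lambda$.

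After one flash the receiver knows $g$, and hence also $s_j$ at every ordinary use. The probability of no flash is $(1-\alpha/d)^n\le e^{-\lambda}=\eps$. There are at least $(1-\xi)\alpha n$ ordinary uses with probability tending to one. So $\limsup\eps_n\le\eps$.

The eavesdropper sees the types of the uses, the indices $t$, and the corresponding coordinates of $g$. The types and indices are independent of the message. She misses any given index with probability $(1-\alpha/d)^n$, which tends to $\eps$. The indicators of these $d$ events are negatively associated, so Hoeffding's bound applies to their sum~\cite{DR}. For large $n$, she therefore misses fewer than $d'$ indices with probability at most $e^{-\xi^2d/2}$. If she misses at least $d'$, she learns nothing. Hence
\[
I(M;Z^n)\le e^{-\xi^2d/2}\log M_n\to0 .
\]

Letting $\xi\downarrow0$ gives $C_\eps\ge1+\eps/\ln(1/\eps)$. Letting $\eps$ tend to zero slowly with $n$ gives $C_0\ge1$. Together with Theorem~\ref{thm:conv} and $\Cs\le1$, this proves all the claimed equalities.\hfill$\square$

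\subsection{Proof of Theorem~\ref{thm:B}}\label{sec:pfB}
\subsubsection{The weak converse}
Take $R$ and codes as in Section~\ref{sec:prelim}. By \eqref{eq:equiv}, Lemma~\ref{lem:hybrid} and Fano's inequality,
\[
nR-o(n)\le H(M|Y^n)+n\Cs\le\eps nR+n\Cs+o(n).
\]
So $\oC_\eps\le\Cs/(1-\eps)$ for every channel.

\subsubsection{The bound $\Cs\le1$ for channel $\mathsf B$}
As before, we may condition on $(k,d,L)$ and on the type of the use. In this step $s,v,w,r$ denote the random components of the input, and $P$ denotes their law given $(k,d,L)$. Call a key \emph{light} if $P(w)\ge2^{-(L+k)}$, and let $\pi$ be the probability that the key is light. We bound $I(U;Y)-I(U;Z)$ for each type. An idle use contributes zero.

An ordinary use contributes
\[
\big[H(s+h(w)|r,h)-H(h(w)|r,h)\big]-\big[H(s+h(w)|r,h,U)-H(h(w)|r,h,U)\big].
\]
The second bracket is at least $-2$, by Lemma~\ref{lem:hash} applied to $(s,w)$ given $(r,U)$. To bound the first, note that $P(w|r)\le P(w)/P(r)$. Therefore
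\[
\min\{k,-\log P(w|r)\}\ge k\,\one\{w\text{ is not light}\}-[-\log P(r)-L]^+ .
\]
The last term has mean at most one, because $t^+\le2^t$ and $r$ has at most $2^L$ values. Lemma~\ref{lem:hash}(b) now gives $H(h(w)|r,h)\ge(1-\pi)k-2$. So the first bracket is at most $\pi k+2$, and an ordinary use contributes at most $\pi k+4$.

A flash contributes at most $I(U;Y|Z)\le H(v|Z)$. There are at most $2^{L+k}$ light keys. The probability that some light key other than $w$ has the same image under $f$ is therefore at most $2^{-dk}$. So the eavesdropper can recover $w$, and then $v$, with error probability at most $1-\pi+2^{-dk}$. By Fano's inequality, $H(v|Z)\le(1-\pi)dk+2$.

The total is at most
\[
\alpha(\pi k+4)+\frac\alpha d\big((1-\pi)dk+2\big)\le\alpha(k+6)=1 .
\]

\subsubsection{The code}
Fix $\eps\in(0,1)$ and $\xi\in(0,1)$, and put $\rho=1/(1-\eps)$. For large $n$, let
\[
k=\lceil\sqrt n\,\rceil,\qquad d_j=\lceil\alpha((\rho-1)n+j)\rceil\quad(j\in[n]),\qquad L=kd_n .
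\]
The message consists of $N_0=\lfloor(\rho-\xi)\alpha n\rfloor$ symbols of $\F_{2^k}$, so the rate tends to $\rho-\xi$. Encode it as a Reed--Solomon codeword $(s_1,\dots,s_n,c_1,\dots,c_{d_n})$. Any $N_0$ of these symbols determine the message.

The sender draws independent uniform pads $r_1,\dots,r_n$ and keys $w_1,\dots,w_n$ of the required lengths. The $j$th input has parameters $(k,d_j,L)$, symbol $s_j$, key $w_j$, pad $r_j$, and
\[
D_j=(w_{j+1},\dots,w_n),\qquad v_j=(c_1,\dots,c_{d_j})+\big(\text{the first $d_jk$ bits of }r_1+\dots+r_{j-1}\big).
\]

Suppose that the first flash occurs at time $j$. The receiver has seen $r_1,\dots,r_{j-1}$, so $v_j$ yields $c_1,\dots,c_{d_j}$. The string $D_j$ yields $s_i$ at every later ordinary use $i$. By Kolmogorov's maximal inequality, with probability tending to one there are at least $\alpha(n-j)-\xi\alpha n$ ordinary uses after time $j$, simultaneously for all $j$. The receiver then holds at least $N_0$ symbols and decodes. The probability of no flash is
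\[
\prod_{j=1}^n\Big(1-\frac\alpha{d_j}\Big)\longrightarrow\exp\Big(-\int_0^1\frac{dt}{\rho-1+t}\Big)=\frac{\rho-1}\rho=\eps .
\]
So $\limsup\eps_n\le\eps$.

For secrecy, condition on the types of all uses, which are independent of the message. If there is no flash, the eavesdropper sees only functions of the pads, the keys and the channel's random functions. Otherwise, let the flashes occur at $j_1<\dots<j_q$. Her observation is a function of the following three groups of variables.
\begin{enumerate}
\item[(i)] The channel's random functions, the pads $r_i$ at times that are not flashes, and the keys $w_i$ with $i\ne j_1$. These are independent of the message.
\item[(ii)] The payloads $v_{j_2},\dots,v_{j_q}$. The pad $r_{j_{l-1}}$ masks $v_{j_l}$, and it occurs neither in (i) nor in $v_{j_1},\dots,v_{j_{l-1}}$. So these payloads are jointly uniform given the message and (i).
\item[(iii)] The pair $(f(w_{j_1}),\,v_{j_1}+w_{j_1}')$, where $f$ is the function drawn at time $j_1$.
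\end{enumerate}
The key $w_{j_1}$ occurs only in (iii). Given $w'_{j_1}$, its remaining bits are uniform, and they outnumber the output bits of $f$ by $2k$. The leftover hash lemma~\cite{HILL} states that hashing a uniform string universally to a string that is $2k$ bits shorter gives an output within variational distance $2^{-k}$ of uniform, jointly with the hash function. Hence the pair (iii) can be replaced by an independent uniform string, at a cost of at most $2^{-k}$ in variational distance.

It follows that $Z^n$ can be coupled with a variable independent of $M$ so that the two differ with probability at most $2^{-k}$. By Lemma~\ref{lem:basic}(d),
\[
I(M;Z^n)\le2^{-k}\log M_n+h_{\mathrm b}(2^{-k})\to0 .
\]

Letting $\xi\downarrow0$ gives $C_\eps\ge1/(1-\eps)$, and $C_0\ge1$ follows as before. Together with the weak converse and $\Cs\le1$, this completes the proof.\hfill$\square$

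\subsection{Proof of Proposition~\ref{prop:deg}}\label{sec:pfdeg}
Logarithms are again natural. Suppose that $\Cs+3\gamma<R<\oC_\eps$ for some $\gamma>0$, and take codes as in Section~\ref{sec:prelim}. By changing the input on an event of probability at most $1/n$, we may assume that it uses only a finite set $\calX_n$ of letters. Let $P$ maximize
\[
I(X;Y)-I(X;Z)+\frac{\gamma}{|\calX_n|}\sum_{x\in\calX_n}\log P(x)
\]
over laws on $\calX_n$. The maximizer has full support. Averaging its stationarity condition under $P$ to identify the Lagrange multiplier, we find that for every $x\in\calX_n$,
\[
D(W_\calY(\cdot|x)\|P_Y)-D(W_\calZ(\cdot|x)\|P_Z)\le\Cs+\gamma .
\]
Put $\lambda_j=\log\big(W(Y_j|X_j,Z_j)/P_{Y|Z}(Y_j|Z_j)\big)$. Given $X^n$, these variables are independent, and $\E e^{-\lambda_j}\le1$. By degradedness, their means are the differences of divergences just bounded.

Choose $B>0$ with $e^{-B}<\gamma$. Then $(\lambda_j+B)^+$ has mean at most $\mu=\Cs+\gamma+B+e^{-B}$. Feige's inequality~\cite{Feige} states that $n$ independent nonnegative variables with means at most $\mu$ have sum less than $(n+1)\mu$ with probability at least $1/13$. So, for large $n$, the event $E=\{\sum_j\lambda_j\le n(\Cs+2\gamma)\}$ has probability at least $1/13$.

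Let $\mathcal L_n(z^n)$ be the set of $m$ with $P^n_{Y|Z}(\varphi^{-1}(m)|z^n)\ge e^{-n(\Cs+3\gamma)}$. It has at most $e^{n(\Cs+3\gamma)}$ elements, so $\Pr(M\in\mathcal L_n(Z^n))\to0$ by \eqref{eq:list}. A change of measure gives
\[
\Pr\big(E,\ \varphi(Y^n)=M,\ M\notin\mathcal L_n(Z^n)\big)\le e^{n(\Cs+2\gamma)}e^{-n(\Cs+3\gamma)}\to0 .
\]
Hence $\eps\ge1/13$.\hfill$\square$

\end{document}
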